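# Bregman Dimension of Monotone Divergences and Uniqueness of the α-Divergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amari proved that the α-divergences are the only f-divergences on positive measures that become decomposable Bregman divergences after a componentwise change of coordinates. This paper drops decomposability and replaces the change of coordinates by an arbitrary map into a space of any finite dimension. Consider an information monotone divergence that is defined and finite for strictly positive vectors on all finite alphabets. Let $N(n)$ be the least dimension in which it is induced from a Bregman divergence on $n$ letters, subgradients being allowed. We prove a dichotomy, assuming no smoothness. Either the divergence is a polynomial in finitely many power-logarithmic moments of the likelihood ratio and $N(n)\sim\kappa n^d/d!$ for positive integers $\kappa,d$, or $N(n)$ outgrows every polynomial and is exponentially large for infinitely many $n$. For probability distributions, $N(n)<2n-2$ holds for infinitely many $n$ exactly when the divergence is a multiple of an α-divergence, and this threshold is sharp. For positive measures, $\liminf N(n)/n<2$ characterizes the α-divergences up to factors and an additive term depending only on the total masses. For an f-divergence on positive measures, the inequality $N(n)<2n$ on one alphabet already forces a multiple of an α-divergence.**

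***Index Terms*—α-divergence, Bregman divergence, dually flat embedding, f-divergence, information geometry, information monotonicity, rank of a kernel.**

## I. Introduction

Two properties make a divergence useful in inference and optimization. Information monotonicity ensures that processing the data cannot make two hypotheses easier to distinguish. The Bregman form supplies dual coordinates, in which projections and cluster centers can be computed. It is therefore important to know which divergences have both properties.

Let $\mathcal M_n=(0,\infty)^n$ be the set of positive measures on $n$ letters, and let $\mathcal P_n\subset\mathcal M_n$ consist of those of total mass one. Csiszár [2] showed, in the setting of linear inverse problems, that the Kullback–Leibler (KL) divergence is alone in being both an f-divergence and a Bregman divergence. Amari [1] allowed nonlinear coordinates $r_i=k(m_i)$ on $\mathcal M_n$, a device also used by Zhang [3]. He proved that the f-divergences which are decomposable Bregman divergences in such coordinates are the α-divergences. Jiao, Courtade, No, Venkat, and Weissman [4] removed decomposability while keeping the linear coordinates of $\mathcal P_n$. For $n\ge3$, they showed that a Bregman divergence invariant under sufficient statistics is a multiple of the KL-divergence.

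In these theorems the Bregman coordinates are no more numerous than the letters. Extra coordinates give new examples. Nielsen [5] studied Bregman divergences restricted to curved subsets. He showed that this class contains the α-divergences on $\mathcal P_n$ and, after the dimension is doubled, all symmetrized Bregman divergences of Legendre type. This raises two questions. Which monotone divergences can be obtained in this way, and how many coordinates does each require?

We call the least number of coordinates the *Bregman dimension* $N(n)$, and we prove three results.

1. For an f-divergence on $\mathcal M_n$, the Bregman dimension is infinite or a multiple of $n$. It is less than $2n$ only for multiples of α-divergences (Theorem 1). This contains the theorem of [1].
2. For a monotone divergence defined on all alphabets, $N(n)$ is either asymptotic to $\kappa n^d/d!$, or is superpolynomial with $\limsup N(n)^{1/n}\ge\sqrt2$. We determine the form of the divergences of the first kind (Theorem 2).
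3. Among monotone divergences on all the $\mathcal P_n$, the multiples of α-divergences are the only ones with $N(n)<2n-2$ for infinitely many $n$. On the $\mathcal M_n$, the condition $\liminf N(n)/n<2$ gives the same conclusion up to terms involving the total masses (Theorem 3). Both thresholds are sharp.

In the last two results, neither the divergence nor its representation is assumed to be decomposable or continuous.

Several of our tools are classical. The description of a pair of distributions by the law of their likelihood ratio goes back to Blackwell [6]. It underlies the characterizations of additive divergences in [7] and of tensorizable f-divergences in [8], which impose rules for product measures that we do not assume. Vedaldi and Zisserman [9] used dilation symmetry to construct approximate finite-dimensional feature maps for additive kernels, whereas our representations are exact. Lemma 2 adapts the Levi-Civita argument for translation invariant spaces [10]. The Appendix uses Fréchet's difference equation [11] and a standard property of inclusion matrices [12]. We prove the versions that we need.

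Throughout the paper, alphabets are finite and all measures are strictly positive. Theorem 1 concerns a single alphabet. Theorems 2 and 3, unlike the theorem of [4], concern a divergence given on all alphabets at once.

## II. Monotone Divergence

### A. Information Monotonicity

Let $\mathcal S_n$ stand for either $\mathcal P_n$ or $\mathcal M_n$. A *divergence* is a family of functions $D:\mathcal S_n\times\mathcal S_n\to[0,\infty)$, $n\ge1$, vanishing exactly on the diagonal. We speak of a divergence on $\mathcal P$ or on $\mathcal M$ accordingly. It is *monotone* if

$$D[Km:Km']\le D[m:m'] \tag{1}$$

for every column-stochastic matrix $K$, of any size, with no zero row. Every such $K$ splits letters and then merges them. Hence (1) is the coarse-graining condition of [1, Sec. II-B], which includes equality for sufficient partitions.

We write $m=ap$ and $m'=bq$, where $a,b$ are the total masses and $p,q\in\mathcal P_n$. On $\mathcal P$, the only values are $a=b=1$.

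### B. f-Divergence and α-Divergence

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f>0$ elsewhere. Then

$$D_f[m:m']=\sum_i m_if(m_i'/m_i)$$

is a monotone divergence. The α-divergence $D_\alpha$ is generated by

$$f_\alpha(u)=\frac{u^\sigma-1-\sigma(u-1)}{\sigma(\sigma-1)},\qquad \sigma=\frac{1+\alpha}{2}, \tag{2}$$

with limits taken at $\sigma=0,1$.

Put $\theta=u\,d/du$. A *power-log function* is a real solution of an Euler equation $\chi(\theta)\varphi=0$, where $\chi$ is a nonzero real polynomial. Equivalently, it is a finite linear combination of the functions

$$u^\gamma(\log u)^j\cos(\tau\log u),\qquad u^\gamma(\log u)^j\sin(\tau\log u),$$

where $\gamma,\tau$ are real and $j\ge0$ is an integer. The solutions of one such equation form a finite-dimensional space that is invariant under dilations. Since $\theta(\theta-1)f=u^2f''$, the solutions of

$$(\theta-\sigma)\,\theta(\theta-1)f=0 \tag{3}$$

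are spanned by $1$, $u$, and $f_\alpha$.

### C. Law of the Likelihood Ratio

Let $\mathcal A$ be the algebra of finitely supported signed measures on $(0,\infty)$, with product $\delta_u\delta_v=\delta_{uv}$. We write $\langle\varphi,w\rangle=\sum_u\varphi(u)w(u)$. Put

$$[s,t]=s\,\delta_{t/s},\qquad \mu_{p,q}=\sum_i[p_i,q_i].$$

The measures $\mu_{p,q}$ fill the set

$$\mathcal C=\{\mu\in\mathcal A:\ \mu\ge0,\ \langle1,\mu\rangle=\langle u,\mu\rangle=1\}.$$

For a finite set $T$, let $\mathcal C_T$ consist of the elements of $\mathcal C$ supported in $T$, and $\mathcal C_T^\circ$ of those with support exactly $T$. We always take such sets $T$ to contain $1/2$ and $2$.

Let $D$ be monotone. A merging of letters with equal ratios $q_i/p_i$ can be undone by a splitting, so it preserves $D$. Therefore

$$D[ap:bq]=\Phi^{a,b}(\mu_{p,q}) \tag{4}$$

for a function $\Phi^{a,b}$ on $\mathcal C$.

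A *spread at $u$* is a measure $e=\lambda\delta_v+(1-\lambda)\delta_{v'}-\delta_u$, where $0<\lambda<1$ and $u=\lambda v+(1-\lambda)v'$. Merging the two letters that carry the new atoms gives

$$\Phi^{a,b}(\mu+\tau e)\ge\Phi^{a,b}(\mu),\qquad 0\le\tau\le\mu(u). \tag{5}$$

Every element of $\mathcal C_T$ can be spread to the unique element supported on $\{\min T,\max T\}$. Hence $\Phi^{a,b}$ is bounded on $\mathcal C_T$.

The sets $I_0=\{w:\langle1,w\rangle=0\}$ and $I_1=\{w:\langle u,w\rangle=0\}$ are ideals of $\mathcal A$. They are spanned, respectively, by the measures

$$y_t=\delta_t-\delta_1\qquad\text{and}\qquad x_s=s\,\delta_{1/s}-\delta_1 .$$

These satisfy

$$[s,t]=\delta_1+x_s+y_t+x_sy_t. \tag{6}$$

Put $L=I_0\cap I_1$, and let $L_T$ be its subspace supported in $T$. For $w\in L$ we have $w=w(\delta_2-\delta_1)+(2\delta_1-\delta_2)w$. Each summand is the product of an element of $I_1$ and an element of $I_0$. Thus *the products $x_sy_t$ span $L$*.

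## III. Bregman Dimension

### A. Convex Function and Representation

A *Bregman representation of dimension $N$* of $D$ on $\mathcal S_n$ consists of a map $r:\mathcal S_n\to\mathbb R^N$, a convex function $\psi:\mathbb R^N\to(-\infty,\infty]$, and subgradients $r^*(m)\in\partial\psi(r(m))$, such that

$$D[m:m']=\psi(r(m))-\psi(r(m'))-r^*(m')\cdot\{r(m)-r(m')\}. \tag{7}$$

The Bregman dimension $N(n)$ is the least such $N$, or $\infty$ if there is none. No condition is placed on $r$. In particular, our lower bounds on $N(n)$ apply to representations with a smooth strictly convex $\psi$.

The *rank* of a function of two arguments is the least number of terms in an expression $\sum_jg_j(\xi)h_j(\eta)$ for it. It equals the supremum of the ranks of its finite submatrices.

*Lemma 1:* $N(n)$ is the least $N$ for which there are functions $F,F^*$ and maps $r,r^*$ into $\mathbb R^N$ with

$$D[m:m']=F(m)+F^*(m')-r(m)\cdot r^*(m'). \tag{8}$$

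Equivalently, for any $m^0\in\mathcal S_n$, it is the rank of the centered kernel

$$D[m:m']-D[m:m^0]-D[m^0:m']+D[m^0:m^0].$$

If $D$ is monotone, $N(n)$ is nondecreasing.

*Proof:* Equation (7) has the form (8). Conversely, given (8), put

$$\psi(z)=\sup_{m'}\{z\cdot r^*(m')-F^*(m')\}.$$

Since $D\ge0$ with equality on the diagonal, $\psi(r(m))=F(m)$, and the supremum is attained at $m'=m$. Hence $r^*(m)$ is a subgradient at $r(m)$, and (7) follows.

Centering (8) gives a kernel of rank at most $N$. A factorization of the centered kernel gives (8). Finally, halving a letter embeds $\mathcal S_n$ in $\mathcal S_{n+1}$ and preserves a monotone $D$. ∎

### B. Dilations and Finite Rank

*Lemma 2:* Let $f_{\xi,\eta}$ be continuous functions on $(0,\infty)$, indexed by two arbitrary sets. Suppose that the kernel

$$\big((\xi,s),(\eta,t)\big)\mapsto\langle f_{\xi,\eta},x_sy_t\rangle$$

has finite rank $\rho$. Then there is one monic real polynomial $\chi$ of degree $\rho$ such that $\chi(\theta)\theta(\theta-1)f_{\xi,\eta}=0$ for all $\xi,\eta$.

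*Proof:* By bilinearity, the rank is unchanged when $x_s,y_t$ are replaced by arbitrary $x\in I_1$ and $y\in I_0$. Let $W$ be the $\rho$-dimensional space spanned by the rows $(\eta,y)\mapsto\langle f_{\xi,\eta},xy\rangle$.

For $\lambda>0$, the substitution $y\mapsto\delta_\lambda y$ sends the row $(\xi,x)$ to the row $(\xi,\delta_\lambda x)$. It therefore defines a representation of the multiplicative group $(0,\infty)$ on $W$. This representation is continuous because the $f_{\xi,\eta}$ are. So it has the form $\exp(\Lambda\log\lambda)$ for a linear map $\Lambda$.

Let $\chi$ be the characteristic polynomial of $\Lambda$. By the Cayley–Hamilton theorem, for each $f=f_{\xi,\eta}$ the operator $\chi(\lambda\,d/d\lambda)$ annihilates

$$\langle f,\delta_\lambda x_sy_t\rangle=sf(\lambda t/s)-sf(\lambda/s)-f(\lambda t)+f(\lambda).$$

Hence the distribution $g=\chi(\theta)f$ satisfies

$$sg(\lambda t/s)-sg(\lambda/s)-g(\lambda t)+g(\lambda)=0.$$

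Differentiation in $s$ and $t$ at $s=t=1$ gives $\theta(\theta-1)g=0$. Distributional solutions of an Euler equation on $(0,\infty)$ are classical solutions, which completes the proof. ∎

### C. f-Divergence as an Induced Bregman Divergence

Let $\kappa(f)$ be the rank of $(s,t)\mapsto\langle f,x_sy_t\rangle$. For example,

$$\langle f_\alpha,x_sy_t\rangle=-\frac{s^{1-\sigma}-1}{1-\sigma}\cdot\frac{t^\sigma-1}{\sigma}, \tag{9}$$

with logarithms as limits. It follows that a sum of $\kappa$ distinct functions $f_\alpha$ has $\kappa(f)=\kappa$.

*Theorem 1:* Let $f$ be as in Section II-B.

1. For every $n\ge1$, the Bregman dimension of $D_f$ on $\mathcal M_n$ is $\kappa(f)\,n$.
2. We have $\kappa(f)\ge1$. It is finite if and only if $f$ is a power-log function. It equals one if and only if $f=cf_\alpha$ for some $c>0$ and $\alpha\in\mathbb R$.
3. If $\kappa(f)<\infty$ and $n\ge3$, the Bregman dimension of $D_f$ on $\mathcal P_n$ lies between $\kappa(f)n-2$ and $\kappa(f)n$.

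In particular, an f-divergence with a Bregman representation of dimension less than $2n$ on a single $\mathcal M_n$ is a multiple of an α-divergence.

*Proof:* 1) By (6), the kernel centered at $(1,\dots,1)$ is $\sum_i\langle f,x_{m_i}y_{m_i'}\rangle$. If $\kappa=\kappa(f)$ is infinite, varying one letter shows that its rank is infinite. Otherwise write

$$\langle f,x_sy_t\rangle=\sum_{j=1}^\kappa g_j(s)h_j(t),$$

where each of the families $(g_j)$ and $(h_j)$ is linearly independent. All these functions vanish at $1$, because $x_1=y_1=0$. The $\kappa n$ functions $g_j(m_i)$ are therefore independent, and so are the $h_j(m_i')$. The rank is $\kappa n$.

2) If $\kappa$ is finite, Lemma 2 shows that $f$ is a power-log function. Conversely, for a power-log function $f$, the functions $t\mapsto\langle f,x_sy_t\rangle$ lie in the finite-dimensional span of $1$ and the dilates of $f$.

If $\kappa=0$, Lemma 2 makes $f$ affine, which is impossible. If $\kappa=1$, then $f$ satisfies (3) for some real $\sigma$. Its minimum at $1$ gives $f(1)=f'(1)=0$, so $f=cf_\alpha$. The converse is (9).

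3) The upper bound follows by restriction from $\mathcal M_n$. Let $W,W'\subset\mathbb R^{\kappa n}$ be spanned by the differences of the vectors $(g_j(p_i))_{i,j}$ and of the vectors $(h_j(q_i))_{i,j}$, respectively, as $p,q$ range over $\mathcal P_n$. By Lemma 1, $N(n)$ is the rank of the scalar product on $W\times W'$.

A vector orthogonal to $W$ gives functions $\gamma_i\in\operatorname{span}(g_j)$ such that $\sum_i\gamma_i(p_i)$ is constant on $\mathcal P_n$. These functions are analytic, being linear combinations of the functions $s\mapsto\langle f,x_sy_t\rangle$. Since $n\ge3$, we have $\gamma_i'(s)=\gamma_{i'}'(s')$ whenever $i\ne i'$ and $s+s'<1$. Hence all the $\gamma_i'$ equal one constant $c$, and $\gamma_i(s)=c(s-1)$.

Thus $W$ has codimension at most one, and so does $W'$. The rank is at least $\kappa n-2$. ∎

For instance, the total variation distance and the Jensen–Shannon divergence have no finite-dimensional Bregman representation on any $\mathcal M_n$. Their generators do not extend to entire functions of $\log u$.

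## IV. Growth of the Bregman Dimension

In this section $D$ is an arbitrary monotone divergence on $\mathcal P$ or $\mathcal M$.

### A. Polynomial Structure

Let

$$c_h=\binom{2h}{h}-\binom{2h}{h-1}=\frac1{h+1}\binom{2h}{h}$$

be the Catalan numbers. Consider the following growth condition:

$$\text{for every } j\ge1 \text{ there is } h\ge1 \text{ with } N(j+2h)+2<c_h. \tag{10}$$

It implies that every $N(n)$ is finite.

*Lemma 3:* Under (10), $\Phi^{a,b}$ is a polynomial on $\mathcal C_T$ for all $a,b$ and every finite $T$.

The proof is in the Appendix. No bound on the degree that is uniform in $T$ is asserted at this stage.

Assume (10) in Sections IV-A to IV-C. Put $\mu_0=\frac23\delta_{1/2}+\frac13\delta_2\in\mathcal C$. Let $\pi:\mathcal A\to L$ be the projection along the span of $\delta_{1/2}$ and $\delta_2$. Then $\pi\mu=\mu-\mu_0$ for $\mu\in\mathcal C$.

The set $\mathcal C_T$ has nonempty interior in $\mu_0+L_T$. So the polynomials of Lemma 3 extend uniquely to these affine spaces, compatibly as $T$ grows. Their Taylor expansions at $\mu_0$ define symmetric $k$-linear forms $\Phi_k^{a,b}$ on $L$ with

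$$\Phi^{a,b}(\mu)=\sum_{k\ge0}\frac1{k!}\Phi_k^{a,b}(\pi\mu,\dots,\pi\mu). \tag{11}$$

For fixed $a,b,T$, only finitely many terms are nonzero on $\mathcal C_T$.

For $k\ge1$, let $\rho_k$ be the rank of the kernel

$$\Omega_k\big((a,s_1,\dots,s_k),(b,t_1,\dots,t_k)\big)=\Phi_k^{a,b}(x_{s_1}y_{t_1},\dots,x_{s_k}y_{t_k}).$$

Since the products $x_sy_t$ span $L$, we have $\rho_k=0$ if and only if $\Phi_k^{a,b}=0$ for all $a,b$.

### B. A Lower Bound

*Lemma 4:* For $k\ge1$ and $n\ge3k+2$,

$$N(n)\ge\rho_k\binom{n-2k-2}{k}. \tag{12}$$

*Proof:* Fix a finite submatrix $\Omega$ of $\Omega_k$, and a number $\Gamma$ larger than all the $s_j,t_j$ that occur in it. Divide the alphabet into two reserve letters, $2k$ balancing letters $1',\dots,k',1'',\dots,k''$, and $n-2k-2$ ordinary letters.

Let $\varepsilon>0$ be small. Initially, let both $p$ and $q$ give weight $\varepsilon$ to each ordinary letter and $\varepsilon\Gamma$ to each balancing letter. Let $\varepsilon\omega$ be the sum of these weights. On the reserve letters, set

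$$p=(1-\varepsilon\omega)(\tfrac23,\tfrac13),\qquad q=(1-\varepsilon\omega)(\tfrac13,\tfrac23).$$

Take a row index $(a,s)$ of $\Omega$, a set $X=\{i_1<\dots<i_k\}$ of ordinary letters, and $J\subset\{1,\dots,k\}$. Define $p^{X,s,J}$ as follows: for each $j\in J$, change the weight of $i_j$ to $\varepsilon s_j$ and the weight of $j'$ to $\varepsilon(\Gamma+1-s_j)$. Define $q^{Y,t,J'}$ in the same way from a column index $(b,t)$, using the balancing letters $j''$. All these vectors belong to $\mathcal P_n$.

Consider the finite matrix with rows $(X,a,s)$, columns $(Y,b,t)$, and entries

$$M_\varepsilon=\varepsilon^{-k}\sum_{J,J'}(-1)^{|J|+|J'|}D[a\,p^{X,s,J}:b\,q^{Y,t,J'}].$$

The alternating sums remove $F$ and $F^*$ from (8). Hence $\operatorname{rank}M_\varepsilon\le N(n)$.

The reserve letters contribute a multiple of $\mu_0$ to $\mu_{p,q}$, and $\pi\mu_0=0$. Therefore $\pi\mu_{p,q}=\varepsilon\sum_i\pi z_i$, where the sum is over the other letters and $z_i=[p_i/\varepsilon,q_i/\varepsilon]$ does not depend on $\varepsilon$. In (11), the coefficient of $\varepsilon^l$ is the sum, over $l$-tuples of these letters, of the terms

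$$\frac1{l!}\Phi_l^{a,b}(\pi z_{n_1},\dots,\pi z_{n_l}).$$

Regard the conditions $j\in J$ as $k$ row switches, and the conditions $j\in J'$ as $k$ column switches. A term can survive the alternating sum only if it depends on all $2k$ switches. Each $z_i$ depends on at most one row switch and at most one column switch. So all terms with $l<k$ cancel.

For $l=k$, a surviving term involves $k$ distinct letters, each depending on a switch of both kinds. These letters lie in $X\cap Y$. Thus $X=Y$, and the tuple is one of the $k!$ orderings of $X$. By (6), the alternating sum over the two switches of $i_j$ turns $z_{i_j}$ into $x_{s_j}y_{t_j}$.

Consequently, as $\varepsilon\to0$, the matrix $M_\varepsilon$ converges to a block diagonal matrix with one block $\Omega$ for each $X$. A limit of matrices of rank at most $N(n)$ has rank at most $N(n)$. Taking the supremum over $\Omega$ gives (12). ∎

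In particular, every $\rho_k$ is finite.

### C. Reduction to Finitely Many Moments

*Lemma 5:* Suppose that $\rho_k=0$ for all $k>d$, where $d\ge1$. Then there is an Euler equation, with solution space $E\ni1,u$, such that

$$u\mapsto\Phi_k^{a,b}(\pi\delta_u,w_2,\dots,w_k) \tag{13}$$

belongs to $E$ for all $a,b$, all $1\le k\le d$, and all $w_2,\dots,w_k\in L$.

*Proof:* We first show that (13) is continuous. Fix $a,b$. For $\mu\in\mathcal C$, let $f_\mu(u)$ be the derivative of the extended function $\Phi^{a,b}$ at $\mu$ in the direction $\pi\delta_u$. If $e$ is a spread at $u$, then $\pi e=e$, so $\langle f_\mu,e\rangle$ is the derivative in the direction $e$.

By (5), this derivative is nonnegative when $\mu(u)>0$. It is continuous in $\mu$ on each $\mathcal C_T$, so it is nonnegative for all $\mu\in\mathcal C$. Thus $f_\mu$ is convex, and hence continuous.

Choose $T$ containing the supports of $w_2,\dots,w_k$. The function $\mu\mapsto f_\mu(u)$ is a polynomial of degree at most $d-1$ on $\mu_0+L_T$. The value (13) is its derivative at $\mu_0$ in the directions $w_2,\dots,w_k$. By polynomial interpolation, this derivative is a finite linear combination of values at points of $\mathcal C_T$. Neither the points nor the coefficients depend on $u$. This proves continuity.

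Now take $w_j=x_{s_j}y_{t_j}$, and apply Lemma 2 to the functions (13) with

$$\xi=(a,s_2,\dots,s_k),\qquad \eta=(b,t_2,\dots,t_k).$$

The kernel in that lemma is $\Omega_k$. We obtain a polynomial $\chi_k$ of degree $\rho_k$. By multilinearity, the resulting equation holds for arbitrary $w_j\in L$. Let $E$ be the solution space of $\theta(\theta-1)\prod_{k\le d}\chi_k(\theta)$. ∎

### D. The Dichotomy

We say that $D$ is of *finite type* if

$$D[ap:bq]=\sum_jA_j(a)B_j(b)\,Q_j(H_1,\dots,H_\ell),\qquad H_i=\langle\varphi_i,\mu_{p,q}\rangle. \tag{14}$$

Here the sum is finite, the $Q_j$ are polynomials, the $\varphi_i$ are power-log functions, the $A_j,B_j$ are arbitrary real functions, and none of these depends on $n$. On $\mathcal P$, this means that $D$ is one polynomial in finitely many power-logarithmic moments of the likelihood ratio.

*Theorem 2:* For a monotone divergence $D$ on $\mathcal P$ or $\mathcal M$, exactly one of the following holds.

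1. $D$ is of finite type, and there are integers $\kappa,d\ge1$ such that
$$N(n)=\kappa\binom nd+O(n^{d-1}). \tag{15}$$
The polynomials in (14) can be taken to have degree at most $d$.
2. $D$ is not of finite type, $N(n)/n^k\to\infty$ for every $k$, and $\limsup N(n)^{1/n}\ge\sqrt2$.

*Proof:* For a power-log function $\varphi$, the kernel $s\varphi(t/s)$ has finite rank. Each $H_i$ thus has rank $O(n)$ in $(p,q)$. It follows that $N(n)$ is polynomially bounded whenever $D$ is of finite type.

Suppose that (10) fails. Then, for some $j$, we have $N(j+2h)\ge c_h-2$ for all $h$. Since $N$ is nondecreasing, $\liminf N(n)^{1/n}\ge2$, and 2) holds.

Suppose next that (10) holds and that $\rho_k\ge1$ for infinitely many $k$. Then (12) gives $N(n)/n^k\to\infty$ for every $k$. It also gives $N(4k+2)\ge\binom{2k}k$ for infinitely many $k$. Again 2) holds.

In the remaining case, (10) holds and only finitely many $\rho_k$ are nonzero. At least one is nonzero, because $\Phi^{1,1}(\delta_1)=0<\Phi^{1,1}(\mu_0)$. Let $d$ be the largest index with $\rho_d\ge1$, and put $\kappa=\rho_d$.

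Let $1,u,\varphi_1,\dots,\varphi_\ell$ be a basis of the space $E$ of Lemma 5. By linear independence, the map

$$w\mapsto(\langle\varphi_1,w\rangle,\dots,\langle\varphi_\ell,w\rangle)$$

sends $L$ onto $\mathbb R^\ell$. By Lemma 5 and symmetry, each $\Phi^{a,b}_k$ factors through this map in every argument. Hence

$$D[ap:bq]=Q^{a,b}(H_1,\dots,H_\ell)$$

for polynomials $Q^{a,b}$ of degree at most $d$.

For a sufficiently large $T$, the image of $\mathcal C_T$ in $\mathbb R^\ell$ has nonempty interior. By interpolation, each coefficient of $Q^{a,b}$ is a fixed linear combination of finitely many values $D[ap:bq]$, taken at fixed pairs $(p,q)$. Such a value has finite rank in $(a,b)$, by (8) and the finiteness of $N$. This proves (14).

The lower bound in (15) follows from Lemma 4. For the upper bound, (6) gives

$$\pi\mu_{p,q}=\pi\Big(n\delta_1+\sum_ix_{p_i}\Big)+\pi\Big(\sum_iy_{q_i}\Big)+Z,\qquad Z=\sum_ix_{p_i}y_{q_i}.$$

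The first summand depends only on $p$, and the second only on $q$. Each of the $\ell$ coordinates of $Z$ has rank $O(n)$.

Substitute this in (11) and expand. The coefficients of the forms have finite rank in $(a,b)$. So the terms with at most $d-1$ factors $Z$ have total rank $O(n^{d-1})$.

The only other term is $\Phi_d^{a,b}(Z,\dots,Z)/d!$. It is a sum over $d$-tuples of letters, and each summand has rank at most $\rho_d$. There are $O(n^{d-1})$ tuples with a repeated letter. By symmetry, the other tuples combine into $\binom nd$ terms. This proves (15). ∎

Every pair $(\kappa,d)$ occurs. For distinct $\alpha_1,\dots,\alpha_\kappa$, the divergence $\sum_j(D_{\alpha_j})^d$ on $\mathcal P$ is monotone and has degree $d$, and (9) gives $\rho_d=\kappa$.

## V. Uniqueness of the α-Divergence

We first show that, on $\mathcal P$, decomposability follows from a bound on the dimension.

*Corollary:* A monotone divergence on $\mathcal P$ with $\liminf N(n)/n^2=0$ is an f-divergence whose generator is a power-log function.

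*Proof:* Theorem 2 gives $d=1$. Hence $D[p:q]=\langle f,\mu_{p,q}\rangle$ for a power-log function $f$, where the constant term is absorbed in $f$. By (5), $f$ is convex, and $D[p:p]=0$ gives $f(1)=0$. Subtract $f'(1)(u-1)$, which does not change $D$. The resulting function is analytic, convex, and not identically zero, so it is positive for $u\ne1$. ∎

*Theorem 3:* Let $D$ be a monotone divergence.

1. On $\mathcal P$, the inequality $N(n)<2n-2$ holds for infinitely many $n$ if and only if $D=cD_\alpha$ for some $c>0$ and $\alpha\in\mathbb R$.
2. On $\mathcal M$, we have $\liminf N(n)/n<2$ if and only if
$$D[ap:bq]=A(a)B(b)\,D_\alpha[p:q]+C[a:b], \tag{16}$$
where $\alpha\in\mathbb R$, the functions $A,B$ are positive, and $C$ is a divergence of finite rank on $(0,\infty)$.

Neither strict inequality can be replaced by the corresponding weak inequality.

*Proof:* 1) Suppose that $N(n)<2n-2$ infinitely often. By the Corollary, $D=D_f$ with $\kappa(f)<\infty$. Theorem 1 gives $N(n)\ge\kappa(f)n-2$ for $n\ge3$. Hence $\kappa(f)=1$ and $f=cf_\alpha$. Conversely, $cD_\alpha$ has $N(n)\le n$.

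2) Suppose that $\liminf N(n)/n<2$. Theorem 2 and its proof give $d=1$ and $\rho_1=1$. The polynomial $\chi_1$ in Lemma 5 is then $\theta-\sigma$, with one real $\sigma$ for all $a,b$. By (3) and (11),

$$D[ap:bq]=c(a,b)\,D_\alpha[p:q]+C[a:b].$$

Taking $p=q$ shows that $C$ is the divergence $D$ on one letter. It has finite rank because $N(1)<\infty$.

The kernel $\Omega_1=c(a,b)\langle f_\alpha,x_sy_t\rangle$ has rank one, so $c(a,b)=A(a)B(b)$. Merging all letters shows that $c\ge0$. Since $D[ap:aq]>0$ for $p\ne q$, we also have $c(a,a)>0$. Thus $A$ and $B$ never vanish, and we may replace them by their absolute values.

Conversely, stochastic matrices preserve total masses, so every function (16) is a monotone divergence. Its rank is at most $n+2+\operatorname{rank}C$.

For sharpness on $\mathcal P$, take the Jeffreys divergence $D_{\rm Jef}=D_{-1}+D_1$. Each summand is an ordinary Bregman divergence in $n-1$ coordinates, so $N(n)\le2n-2$. Its generator has $\kappa(f)=2$, so Theorem 1 gives equality for $n\ge3$.

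On $\mathcal M$, the same sum has $N(n)=2n$. It is not of the form (16), since those divergences have $N(n)\le n+O(1)$. ∎

The usual α-divergence on $\mathcal M$ is the case $A(a)=a^{1-\sigma}$, $B(b)=b^\sigma$, and $C[a:b]=D_\alpha[a:b]$. The freedom in the total masses is analogous to that in Campbell's classification of invariant metrics [13]. If $D$ is also decomposable, it is an f-divergence [1, Appendix], and Theorem 1 leaves only $cD_\alpha$.

## VI. Concluding Remarks

It was shown in [1, Sec. V] that the α-divergence on $\mathcal P_n$ is induced from the dually flat space $\mathcal M_n$. Theorem 3 gives a converse with almost twice as many coordinates available. Apart from multiples of α-divergences, no monotone divergence on $\mathcal P$ is induced from Bregman divergences of dimension less than $2n-2$ for infinitely many $n$.

The second alternative of Theorem 2 can occur even when every $N(n)$ is finite. On $\mathcal P$, put

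$$h_\gamma=\sum_ip_i^{1-\gamma}q_i^\gamma\quad(0\le\gamma\le1),\qquad G_j=\det\big(h_{(i+i')/(2j)}\big)_{i,i'=0}^j\quad(j\ge1).$$

The Gram determinant $G_j$ is nonnegative, and it vanishes when $\mu_{p,q}$ has at most $j$ atoms. Under a stochastic matrix, $h_\gamma\in[0,1]$ increases by an amount between zero and the decrease of $D_{\rm Jef}$. This holds because

$$0\le\gamma(1-\gamma)u^{\gamma-2}\le u^{-1}+u^{-2}.$$

Let $\lambda_j$ be a Lipschitz constant of $G_j$, in the maximum norm, as a polynomial on the unit cube of its moments. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\lambda_j\le1$. Then $D_{\rm Jef}+\sum_j\varepsilon_jG_j$ is a monotone divergence. Only finitely many terms are nonzero on $\mathcal P_n$, so $N(n)<\infty$.

If $|T|=n\ge3$, then on $\mathcal C_T$ the term $G_{n-1}$ is a positive multiple of $\prod_{u\in T}\mu(u)$. It has degree $n$, while all other terms have lower degree. The degrees are thus unbounded, and the divergence is not of finite type.

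Two questions remain. We do not know the best constant in place of $\sqrt2$. Also, the upper bound in (15) uses the convex function of Lemma 1, which need not be differentiable. We have not determined whether a smooth strictly convex function can always attain it. This does not affect the uniqueness statements or their sharpness, since α-divergences and their sums have smooth representations of the dimensions used above.

## Appendix
## Proof of Lemma 3

Fix $a,b$ and write $\Phi=\Phi^{a,b}$. A *rectangle* is a measure $w=w^+-w^-$, where

$$w^+=[s,t]+[s',t'],\qquad w^-=[s,t']+[s',t].$$

Rectangles belong to $L$, and positive multiples of rectangles are rectangles. They span $L$, since they include the products $x_sy_t$.

*Step 1: Segments along a rectangle.* Let $V$ be finite, and use (10) to choose $h$ with $N(|V|+2h)+2<c_h$. Suppose that $w^\pm$ are supported in $V$, that $\mu\in\mathcal C_V$, and that $\mu\ge w^-$. We claim that $g(\tau)=\Phi(\mu+\tau w)$ is a polynomial of degree less than $h$ on $[0,1]$.

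Put $\nu=\mu-w^-$. Take one letter for each atom $u$ of $\nu$, with weights $\nu(u)$ under $p$ and $u\nu(u)$ under $q$. Add $2h$ further letters. For $h$-element subsets $X,Y$ of these further letters, let $p^X$ equal $s/h$ on $X$ and $s'/h$ on the other $h$ letters. Let $q^Y$ equal $t/h$ on $Y$ and $t'/h$ on the other $h$ letters. These are probability vectors, and

$$\mu_{p^X,q^Y}=\mu+\frac{|X\cap Y|}h\,w.$$

By (4) and (8), the matrix $M(X,Y)=g(|X\cap Y|/h)$ has rank less than $c_h$.

Let $\gamma_j=\Delta_{1/h}^jg(0)$ be the $j$th forward difference. Newton's formula gives

$$M(X,Y)=\sum_{j=0}^h\gamma_j\sum_{|Z|=j}\mathbf 1[Z\subset X]\,\mathbf 1[Z\subset Y].$$

The term $j=h$ is $\gamma_h$ times the identity matrix. For $|Z|=j<h$,

$$\mathbf 1[Z\subset X]=\frac1{h-j}\sum_{Z'\supset Z,\ |Z'|=h-1}\mathbf 1[Z'\subset X].$$

So the other terms together have rank at most $\binom{2h}{h-1}$. If $\gamma_h\ne0$, then $\operatorname{rank}M\ge c_h$, a contradiction. Hence $\gamma_h=0$.

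Every subsegment satisfies the same assumptions, with a multiple of $w$ in place of $w$. Therefore

$$\Delta_\eta^hg(\tau)=0\qquad\text{whenever }0\le\tau<\tau+h\eta\le1.$$

It follows that $g$ agrees with a polynomial of degree less than $h$ on every arithmetic progression in $[0,1]$. Passing to common refinements, the same holds on each set $(\tau+\eta\mathbb Q)\cap[0,1]$. Subtract the polynomial belonging to $\mathbb Q\cap[0,1]$, so that $g$ vanishes at rational points. Recall from Section II-C that $g$ is bounded.

Let $\tau\in[0,1]$ be irrational and $\tau'\in[0,1]$ rational. The polynomial that agrees with $g$ on the dense set $(\tau'+(\tau-\tau')\mathbb Q)\cap[0,1]$ is bounded by $\sup|g|$ on $[0,1]$. Its Lipschitz constant is therefore bounded in terms of $h$ and $\sup|g|$ alone. It vanishes at $\tau'$. Letting $\tau'\to\tau$ gives $g(\tau)=0$, which proves the claim.

*Step 2: Measures with sufficiently many atoms.* Fix $T$. Choose rectangles $w_1,\dots,w_l$ whose span contains $L_T$. Choose a finite set $U\supset T$ containing the supports of all the $w_i^\pm$.

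Let $V\supset U$ be finite and $\mu\in\mathcal C_V^\circ$. On a small box around zero, Step 1 shows that $\Phi(\mu+\sum_i\tau_iw_i)$ is a polynomial of degree less than $h$ in each variable separately. By Lagrange interpolation, it is a polynomial jointly.

Thus $\Phi$ is locally a polynomial on $(\mu+L_T)\cap\mathcal C_V^\circ$. This set is convex and open in $\mu+L_T$, so $\Phi$ is a single polynomial on it.

*Step 3: Removal of the auxiliary atoms.* For $u\in T$, put

$$O_u=\Big\{\mu\in\mathcal C_T:\ \mu(u)>\frac1{2|T|}\Big\},\qquad V=U\cup\{u^2/z:z\in U\}.$$

For $z\in U\setminus\{u\}$, let $v_z$ be the rectangle with $(s,s',t,t')=\varepsilon\,(1,z/u,z,u)$. Then

$$v_z^+=\varepsilon\delta_z+\varepsilon\frac zu\,\delta_{u^2/z},\qquad v_z^-=\varepsilon\Big(1+\frac zu\Big)\delta_u .$$

Choose $\varepsilon$ so small that $\sum_zv_z^-\le\delta_u/(2|T|)$. For $\mu\in O_u$ and $\tau\in[0,1]^{U\setminus\{u\}}$, define

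$$\Psi(\mu,\tau)=\Phi\Big(\mu+\sum_z\tau_zv_z\Big).$$

If every $\tau_z$ is positive, the argument of $\Phi$ belongs to $\mathcal C_V^\circ$. By Step 2, $\Psi(\cdot,\tau)$ is then a polynomial on $O_u$.

For fixed $\mu$, Step 1 shows that $\Psi(\mu,\cdot)$ is a polynomial of degree less than $h$ in each variable on the closed cube. Here $h$ depends only on $V$. Hence $\Phi(\mu)=\Psi(\mu,0)$ is a linear combination of the values $\Psi(\mu,\tau)$ on the grid $\{1/h,2/h,\dots,1\}^{U\setminus\{u\}}$, with coefficients independent of $\mu$. Therefore $\Phi$ is a polynomial on $O_u$.

The sets $O_u$ are relatively open and cover the convex set $\mathcal C_T$. Polynomials that agree on a nonempty relatively open subset of $\mathcal C_T$ agree on all of it. By connectedness, $\Phi$ is a single polynomial on $\mathcal C_T$. ∎
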